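# Hybrid Pricing Breaks the Bertrand Paradox on a Tethering Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile collaborative Internet access (MCA), users route traffic through one another's cellular links. Under the hybrid pricing of Zhang, Gao, Huang, and Honig, a mobile network operator (MNO) may charge a different price for each client of a link. We show that this freedom can undo price competition. We consider a ring of $N$ identical MNOs, each with one link that reaches two neighboring clients. The clients have the same smooth, strictly concave utility. At cost prices, a share $\sigma\ge 2/N$ of capacity is spare, so any one MNO can be replaced at no loss. With free tethering, every equilibrium, pure or mixed, delivers traffic at cost. With hybrid pricing, there is an absolute constant $c>0$ such that, whenever $\sigma\le c/2$, some mixed equilibrium gives every MNO a positive profit and leaves an expected share of at least $c$ of capacity idle. The profit per MNO and the welfare loss per client do not vanish as $\sigma\to0$. Every symmetric equilibrium is either of this kind or competitive, and arbitrarily rare link outages eliminate the competitive kind. The constant we obtain is extremely small, so the result is qualitative.

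## I. Introduction

### A. Background and Motivation

MCA lets nearby users pool their cellular downlinks, which puts their MNOs in direct competition. Zhang, Gao, Huang, and Honig [1] proposed that MNOs respond with *hybrid prices*: an access price plus a tethering price that may depend on the client. Their analysis suggests that tethering prices matter little. On a fully connected mesh without Wi-Fi costs, a pure equilibrium with several active MNOs gives all users the same delivered price. In their experiments, cooperative MNOs lose almost nothing when tethering is free.

That analysis of competition covers neither mixed equilibria nor meshes with limited reach. There is nevertheless one case in which the outcome seems clear. Suppose that all MNOs have the same cost, and that the users can drop any one MNO and still obtain all the traffic they want. No MNO then has a captive customer, a cost advantage, or scarce capacity. Bertrand's argument says that the most expensive MNO sells nothing, so prices fall to cost.

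We show that this conclusion fails under hybrid pricing.

### B. An Illustrative Example

**Example 1.** Two clients each want one unit, and three MNOs each have one unit of capacity. MNO 1 reaches only client 1, MNO 3 reaches only client 2, and MNO 2 reaches both. With one price per MNO, the most expensive MNO is idle. Now let MNO 2 ask a markup of 3 from client 1 and a markup of 1 from client 2. The users choose the routing with the lowest total markup, shown in bold in Table I.

**Table I. Total markup paid in Example 1**

| Markups of MNOs 1 and 3 | MNO 1 idle | MNO 2 idle | MNO 3 idle | Profit of MNO 2 |
|---|---|---|---|---|
| 2 and 2 | 5 | 4 | **3** | 1 |
| 5 and 4 | 7 | 9 | **6** | 1 |
| 7 and 4 | **7** | 11 | 8 | 3 |

The example is not an equilibrium, but it shows two effects. First, unequal prices let MNO 2 keep a safe sale while sometimes collecting a premium. Second, they shelter other MNOs: in the middle row, MNO 1 has the highest markup and still sells. Random rival prices make unequal prices attractive, and randomly unequal prices create randomness for the rivals. This leads to three questions.

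1. Can this feedback sustain positive profits when no MNO is needed?
2. If so, does the resulting waste vanish as the spare share of capacity tends to zero?
3. Which outcome survives a small perturbation of the model?

### C. Contributions

We answer these questions on a ring. Table II summarizes the results.

**Table II. Equilibria on the ring when $2/N\le\sigma\le c/2$**

| Pricing | Reliable links | Rare link outages | Section |
|---|---|---|---|
| Free tethering | All equilibria are competitive | All equilibria are nearly competitive | IV |
| Hybrid | A competitive equilibrium coexists with one of idle share at least $c$ | All symmetric equilibria have idle share at least $c$ | V |

- *Failure of the Bertrand outcome.* For every smooth, strictly concave common utility, hybrid pricing admits an inefficient equilibrium with positive profits in this range of $\sigma$. The game is played once, under complete information, and the MNOs randomize independently.
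- *An idle-capacity gap.* No symmetric equilibrium has an idle share strictly between $\sigma$ and $c$. The constant $c$ is independent of the utility, the cost, and the size of the ring.
- *Equilibrium selection.* If links fail with any sufficiently small positive probability, all symmetric equilibria lie on the inefficient side of this gap.

The main difficulty is that strategies are two-dimensional and one price change can reroute traffic along a long chain of links. We do not compute the equilibrium. We instead exclude every symmetric profile with positive profit and little idle capacity, and then use a fixed-point argument.

Section II reviews related work, and Section III gives the model. Sections IV and V treat free tethering and hybrid pricing. Section VI concludes. All proofs are in the Appendix.

## II. Related Works

### A. Collaborative Internet Access

Iosifidis *et al.* [2] give a bargaining scheme through which MCA users can cooperate. We follow [1] in taking this cooperation as given, and we use its price competition game. Our only structural change is that a gateway reaches just its neighbors, which amounts to a prohibitive Wi-Fi cost for all other pairs.

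### B. Bertrand Competition

With identical costs and no capacity limits, profits remain zero in mixed equilibria [3], in correlated equilibria [4], and under arbitrary market segmentation [5], under suitable boundedness conditions. Baye and Morgan [6] obtain positive profits from unbounded monopoly revenue. Revenue is bounded in our model. In Bertrand networks [7], [8], each seller posts one price and has unlimited capacity, and positive profit requires captive buyers somewhere in the network.

### C. Capacity Constraints and Price Discrimination

In the classical Bertrand–Edgeworth duopoly [9], [10], prices exceed cost because one seller cannot cover the market alone. Ben-Zvi and Helpman [11] and Dana and Williams [12] show how competition with shared capacity removes price discrimination.

The closest works are those of Hamilton and Thisse [13] and Hunold and Muthers [14], who study customer-specific prices under capacity constraints. The latter construct inefficient mixed equilibria in the presence of excess capacity. In those duopolies, costs depend on location and randomization arises when a single seller cannot serve everyone. Neither source of market power is present here.

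Simultaneous first-price auctions also have inefficient mixed equilibria [15], but there a bidder risks winning more items than it wants. Here the users enforce the capacity constraints, so that risk is absent.

## III. System Model

### A. System Overview

*Gateways and Clients:* There are $N$ gateways and $N$ clients, placed alternately on a circle and indexed modulo $N$. Gateway $k$ subscribes to MNO $k$. It can tether to client $k$ on its left and to client $k+1$ on its right. Only gateways have downlinks, and only clients consume data.

*Capacity and Cost:* Each downlink has capacity $1$. Every delivered unit has the same cost $e>0$, which includes operational and energy costs.

### B. Mobile Network Operators

*Hybrid Prices:* We describe MNO $k$'s prices by the markups of its two delivered prices over $e$:
$$s_k=(l_k,r_k)\in[0,\infty]^2 .$$
An infinite markup means that no offer is made. For finite markups, we call $\xi_k=r_k-l_k$ the *tilt*. Appendix F shows that the equilibria we construct also withstand deviations to prices below cost.

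*Free Tethering:* Without tethering prices, an MNO sets only its access price, so $l_k=r_k$.

### C. Mobile Users

*Utility:* All clients have the same utility $U$. It is continuous, increasing, and strictly concave on $[0,\infty)$, and differentiable on $(0,\infty)$, with $U'(\infty)<e<U'(0^+)\le\infty$. Define
$$u(y)=U(y)-U(0)-ey,\qquad d(t)=\arg\max_{y\ge0}\,[u(y)-ty],\qquad \eta(t)=1-d(t).$$
Thus $d(t)$ is the demand at markup $t$. The function $\eta$ is continuous and nondecreasing, with $\eta(\infty)=1$. The *spare share* is $\sigma=\eta(0)$. We assume the following throughout.

**Assumption 1 (Spare Capacity).** $\sigma\ge 2/N$.

No MNO is then needed. If MNO $N$ is removed, let each other MNO $k$ send $d(0)(N-k)/(N-1)$ to the left and $d(0)k/(N-1)$ to the right. Every client still receives $d(0)$, and no capacity is exceeded.

### D. Two-Stage Stackelberg Game

In Stage I, the MNOs simultaneously post markups $\boldsymbol s$. In Stage II, the users choose the traffic $x_k$ from gateway $k$ to its left client and $z_k$ to its right client. They solve
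$$J(\boldsymbol s)=\max\ \sum_k\big[u(y_k)-l_kx_k-r_kz_k\big]\quad\text{s.t.}\quad y_k=x_k+z_{k-1},\quad x_k+z_k\le1,\quad x_k,z_k\ge0, \tag{1}$$
where $\infty\cdot0=0$. Ties are broken by any fixed measurable rule. MNO $k$ earns $V_k=l_kx_k+r_kz_k$, and social welfare is $\sum_ku(y_k)$.

By Slater's condition, (1) has shadow prices $\lambda_k\ge0$, which vanish on links with idle capacity. The *effective markup* of client $k$ is
$$q_k=\min\{l_k+\lambda_k,\ r_{k-1}+\lambda_{k-1}\}.$$
Every optimal solution satisfies
$$y_k=d(q_k),\qquad x_k>0\Rightarrow q_k=l_k+\lambda_k,\qquad z_k>0\Rightarrow q_{k+1}=r_k+\lambda_k. \tag{2}$$

*Equilibria:* An equilibrium is a Nash equilibrium of Stage I in independent mixed strategies. It is *competitive* if, almost surely, all profits are zero and every client receives $d(0)$. Zero markups always form a competitive equilibrium, since any deviating MNO can be replaced.

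*Outages:* In the game with outage probability $\varepsilon$, each downlink fails independently with probability $\varepsilon$ after Stage I. A failed link has markups $(\infty,\infty)$. A posted strategy $\nu$ therefore gives the *effective strategy* $(1-\varepsilon)\nu+\varepsilon\delta_{(\infty,\infty)}$. Unless stated otherwise, $\varepsilon=0$.

Let $\pi_k$ be the supremum of the expected profit that a working MNO $k$ can obtain against its rivals' effective strategies. A profile is an equilibrium exactly when
$$\mathbb E\sum_kV_k=(1-\varepsilon)\sum_k\pi_k. \tag{3}$$

**Lemma 1 (Continuity).** *Under either pricing regime, $\mathbb E y_k$, $\mathbb E\sum_kV_k$, and $\pi_k$ do not depend on the tie-breaking rule. They are weakly continuous in the effective strategies.*

**Definition 1 (Symmetry).** A profile is *symmetric* if every MNO uses the same strategy and this strategy is invariant under exchanging $l$ and $r$.

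This is invariance under the rotations and reflections of the ring, in the sense of Nash [16]. For a symmetric effective strategy $\mu$, write
$$\pi(\mu)=\pi_k,\qquad R(\mu)=\frac1N\,\mathbb E\sum_kV_k,\qquad \iota(\mu)=1-\mathbb Ey_k=\mathbb E\,\eta(q_k).$$
We call $\iota(\mu)$ the *idle share*. It is at least $\sigma$.

## IV. Competitive MNOs: Free Tethering

As a benchmark, we first confirm that the classical undercutting argument applies under free tethering.

**Proposition 1.** *With free tethering, every equilibrium is competitive. On a fixed ring, along any sequence of equilibria with outage probabilities tending to zero, profits tend to zero and $\mathbb Ey_k\to d(0)$.*

When a link has one price, moving its traffic from one client to the other is free. Spare capacity can therefore travel along the ring to displace the most expensive MNO. Tilts obstruct this movement.

## V. Competitive MNOs: Hybrid Pricing

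### A. Users' Consumption Decisions in Stage II

In this subsection all markups are finite. We summarize the network to the left of MNO $k$ by one distribution function.

For $t\ge0$, start a walk at $t_0=t$. If $t_j<r_{k-j-1}$, stop. Otherwise set $t_{j+1}=t_j-\xi_{k-j-1}\ge0$ and continue. Summing over the points visited, define
$$F^L_k(t)=\min\Big\{1,\ \sum_j\eta(t_j)\Big\}, \tag{4}$$
and put $F_k^L(t)=0$ for $t<0$. This function is nondecreasing and right-continuous, and it tends to $1$. Define $F_k^R$ by reflection, using MNOs $k+1,k+2,\dots$ with the roles of $l$ and $r$ exchanged.

Every term in (4) is at least $\sigma$. Hence $F_k^L$ and $F^R_k$ each depend on only $\lceil1/\sigma\rceil-1$ rivals. By Assumption 1, these two sets of rivals are disjoint and do not contain $k$.

**Lemma 2.** *For every optimal solution of (1) and every $t\ge0$:*

1. *If $q_k\le t$, then $1-x_k\le F^L_k(t)$.*
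2. *If $q_k>t$, then $F_k^L(t)\le\eta(t)+z_{k-1}\le1-x_k$.*

*The same holds with $(q_k,x_k,z_{k-1},F_k^L)$ replaced by $(q_{k+1},z_k,x_{k+1},F_k^R)$.*

Label MNO $k$'s capacity by a number $\tau$, uniform on $(0,1)$ and independent of all prices. Say that unit $\tau$ is sold to the right if $\tau<z_k$, sold to the left if $\tau>1-x_k$, and idle otherwise. Define
$$A=\min\{t:F_k^L(t)\ge\tau\},\qquad B=\min\{t:F_k^R(t)\ge1-\tau\}.$$
These values do not depend on MNO $k$'s own markups.

**Proposition 2 (Unit-Demand Representation).** *Almost every unit is assigned to an option of largest value, where the left, right, and idle options have values $A-l_k$, $B-r_k$, and $0$.*

*Under a symmetric profile, $(A,B)$ and $(B,A)$ have the same law. With $G(t)=\mathbb P(A\le t)=\mathbb EF_k^L(t)$, we have*
$$\mathbb P(A\le t,\ B\le t')\le G(t)\,G(t'). \tag{5}$$

Each MNO thus behaves like a seller of two goods facing a buyer who wants at most one.

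### B. MNOs' Price Competition in Stage I

Our central result says that a symmetric profile with positive profit and little idle capacity can always be beaten.

**Theorem 1 (Idle-Capacity Gap).** *There is an absolute constant $c\in(0,1/4)$ such that, under Assumption 1 and hybrid pricing, every symmetric $\mu$ with $\iota(\mu)<c$ satisfies*
$$R(\mu)\le\Big(1-\frac{\iota(\mu)^2}{1000}\Big)\pi(\mu). \tag{6}$$

The intuition is that such a profile cannot deter two deviations at once.

- *Asking a premium.* An MNO can make a nearly safe offer on one side and ask a premium on the other. Deterring this requires $A$ and $B$ to be nearly equal. But tilts accumulate along the ring as a random walk, and they accumulate over long distances when little capacity is idle. The tilts must therefore be very small or very rare.
- *Undercutting.* If tilts are that weak, they no longer shelter the more expensive MNOs. A slight cut in both markups then fills enough idle capacity to be profitable.

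The accumulation of independent tilts resembles the Imry–Ma argument for random fields [17], although we use no result from that theory.

### C. Equilibrium Properties

Let $g=U'(1-3c/4)-U'(1-c/2)>0$. This number does not depend on $e$, $\sigma$, or $N$.

**Theorem 2 (Failure of the Bertrand Outcome).** *Consider hybrid pricing with $2/N\le\sigma\le c/2$.*

1. *There is a symmetric equilibrium with idle share at least $c$.*
2. *Every symmetric equilibrium is competitive or has idle share at least $c$. In the second case, each MNO's expected profit is at least $cg/10$, and expected welfare per client is at least $cg/4$ below its maximum.*
3. *For every outage probability $0<\varepsilon<\sigma^2/1000$, a symmetric equilibrium exists. Every such equilibrium has idle share at least $c$ and gives a working MNO an expected profit of at least $cg/10$.*

The equilibrium in part 1 leaves $c/\sigma$ or more times as much capacity idle as the competitive outcome does, and this ratio is unbounded. For the utilities used in the main experiments of [1], its profit is a fixed fraction of the cooperative profit.

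**Corollary 1.** *Let $U(y)=\theta y^{1-\alpha}/(1-\alpha)$ with $0<\alpha<1$, and let $2/N\le\sigma\le c/2$. In every noncompetitive symmetric equilibrium, the MNOs earn at least $c^2/40$ times their maximum joint profit.*

Cooperative MNOs on the ring have no use for tethering prices, because one common markup maximizes their joint profit. Under competition, the same prices decide whether any profit can be sustained.

## VI. Conclusion

On a tethering ring with a small spare share, client-specific prices can sustain positive profits and waste capacity, even though no MNO is needed. Rare outages select this outcome among symmetric equilibria. Requiring free tethering removes it.

The result has three limits. First, the proof gives an astronomically small $c$, and so applies only to very large rings. It establishes a discontinuity and does not estimate its practical size. Some upper bound on $\sigma$ is necessary, since for $\sigma\ge1/2$ capacities never bind and each client faces a separate Bertrand duopoly. Second, the gap and selection statements concern symmetric equilibria. Third, the equilibrium is obtained by a fixed-point argument and is not given explicitly. Finding the true threshold for $\sigma$, and the other topologies on which the effect occurs, remains open.

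## Appendix

### A. Proof of Lemma 1

The objective of (1) is jointly upper semicontinuous in markups and traffic, and the feasible set is compact. Hence $J$ is upper semicontinuous. It is also lower semicontinuous, because the value of a fixed optimal solution at $\boldsymbol s$ is continuous at $\boldsymbol s$. It follows that limits of optimal solutions are optimal.

By strict concavity, $(y_k)$ is unique, and it is therefore continuous in $\boldsymbol s$. The same holds for $\sum_kV_k=\sum_ku(y_k)-J$. This proves the claims for the first two quantities.

For $\pi_k$ we use proportional discounting, a device familiar from [18] that gives payoff security in the sense of [19]. Let $V(s)$ be MNO $k$'s expected profit from $s$, and let $w(s)=\mathbb EJ(s,\boldsymbol s_{-k})$. Fix $\beta\in(0,1)$. Evaluating the optimal traffic for each of $s$ and $(1-\beta)s$ at the other prices gives
$$\beta V(s)\le w((1-\beta)s)-w(s)\le\frac{\beta}{1-\beta}V((1-\beta)s). \tag{7}$$
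Consequently,
$$\pi_k^\beta:=\frac{1-\beta}{\beta}\max_s\,[w((1-\beta)s)-w(s)]$$
lies between $(1-\beta)\pi_k$ and $\pi_k$. The quantity $\pi_k^\beta$ does not depend on tie-breaking. It is weakly continuous because $J$ is continuous on a compact space. Since $\pi_k\le N u(d(0))$, the convergence $\pi_k^\beta\to\pi_k$ is uniform. ∎

### B. Proof of Proposition 1

Fix an equilibrium, and let $\mathcal A$ be the set of MNOs with positive profit. By Lemma 1, no MNO would gain from the tie-breaking rule most favorable to it. Each MNO therefore almost surely receives its largest profit among the users' optimal solutions.

*1) MNOs outside $\mathcal A$.* If $\pi_k=0$, then (7) and continuity make $w$ constant. Almost surely, the users' optimal value is then the same for every markup of MNO $k$, including $0$ and $\infty$. The actual traffic is thus optimal for the problem in which that markup is $0$. That problem also has an optimal solution leaving link $k$ unused, so both clients of $k$ receive $d(0)$ in it. By uniqueness of consumption, they receive $d(0)$ in the actual solution. Hence $q_k=q_{k+1}=0$ almost surely.

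It remains to show that $\mathcal A$ is empty.

*2) Displacement.* Suppose that MNO $n$ sells at markup $t>0$, say to its right client. Then $q_{n+1}\ge t$. So MNO $n+1$ is in $\mathcal A$, and its markup plus its shadow price is at least $t$. If it is sold out, it must sell to its own right client, since $y_{n+1}<1$. Then $q_{n+2}\ge t$, and the argument repeats.

The other $N-1$ links cannot all be sold out, because $N-1>Nd(0)$. We therefore reach an MNO $j\in\mathcal A\setminus\{n\}$ with idle capacity and markup at least $t$. If its markup equals $t$, shifting a little traffic from $n$ to $j$ along this chain gives another optimal solution, in which $j$ earns more.

*3) The highest markup.* Suppose that $\mathcal A\ne\emptyset$, and let $\bar p>0$ be the largest point in the supports of its members. It is finite, because markup $t$ earns at most $2td(t)\le2u(d(t))$, which tends to $0$.

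Some member has optimal markups equal to $\bar p$ or tending to it. By step 2, its positive profit requires another member $n$ to have an atom at $\bar p$. MNO $n$ then sells at $\bar p$ with positive probability. On that event, the MNO $j$ of step 2 has markup $\bar p$ and would gain from different tie-breaking. This is a contradiction.

Finally, by (3) and Lemma 1, every limit of equilibria as $\varepsilon\to0$ is an equilibrium without outages. Compactness gives the last assertion. ∎

### C. Proofs of Lemma 2 and Proposition 2

By (2),
$$1-x_k=\eta(q_k)+z_{k-1}, \tag{8}$$
$$z_k>0\ \Rightarrow\ q_{k+1}\ge\max\{r_k,\ q_k+\xi_k\}. \tag{9}$$

*1) Lemma 2, part 1.* Let $q_k\le t$. If $z_{k-1}=0$, then (8) gives $1-x_k\le\eta(t)$. Otherwise (9) gives $t\ge r_{k-1}$ and $q_{k-1}\le t-\xi_{k-1}=t_1$, while (8) gives $1-x_k\le\eta(t)+(1-x_{k-1})$.

Repeat this step. If we reach a link with no rightward traffic, then $1-x_k$ is at most a partial sum in (4). Otherwise the walk has at least $\lceil1/\sigma\rceil$ points, and $F^L_k(t)=1$.

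*2) Lemma 2, part 2.* Let $q_k>t$. The second inequality follows from (8). If $t<r_{k-1}$, then $F_k^L(t)=\eta(t)$, which gives the first.

Otherwise $\lambda_{k-1}>t-r_{k-1}\ge0$, so link $k-1$ is sold out. Since $z_{k-1}\le y_k<1$, we have $x_{k-1}>0$. Hence $q_{k-1}=l_{k-1}+\lambda_{k-1}>t_1$. By induction,
$$F_k^L(t)\le\eta(t)+F^L_{k-1}(t_1)\le\eta(t)+1-x_{k-1}=\eta(t)+z_{k-1}.$$
The induction terminates because (8) gives $1-x_{k-1}\le1-x_k-\sigma$.

*3) Proposition 2.* By Lemma 2, $A\ge q_k$ for a unit sold to the left, and $A\le q_k$ for every other unit. Likewise, $B\ge q_{k+1}$ for a unit sold to the right, and $B\le q_{k+1}$ otherwise. A unit sold to the left therefore satisfies
$$A-l_k\ge\lambda_k\ge\max\{0,\ q_{k+1}-r_k\}\ge\max\{0,\ B-r_k\}.$$
The right side is symmetric. If the idle units have positive measure, then $\lambda_k=0$, and they satisfy $A\le l_k$ and $B\le r_k$.

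Under a symmetric profile, $F^L_k$ and $F^R_k$ are independent and identically distributed. This gives exchangeability, and also
$$\mathbb P(A\le t,B\le t')=\mathbb E\big(F_k^L(t)+F_k^R(t')-1\big)^+\le\mathbb E\big[F_k^L(t)F_k^R(t')\big]=G(t)G(t').\qquad∎$$

### D. Proof of Theorem 1

Symmetric strategies with a density on $(0,\infty)^2$ are weakly dense among all symmetric strategies. By Lemma 1, we may assume that $\mu$ has such a density. We may also break ties by minimum Euclidean norm, which respects the symmetries. Every MNO then has expected profit $R$ and expected idle capacity $\iota$.

The case $\pi=0$ is trivial. Otherwise choose the unit of money so that $\pi=1$. Suppose that (6) fails. We show that $\iota$ is bounded below by an absolute constant. Every constant below, including those in $O(\cdot)$, is absolute.

Put $\delta=\iota/100$, and call $s$ *good* if $V(s)\ge1-\delta$. Since $V\le1$ and $\mathbb E(1-V)<\iota^2/1000$, Markov's inequality gives
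$$\mu(\text{not good})\le\iota/10. \tag{10}$$
Let $\Delta$ be the smallest number $\Delta\ge\iota$ with $\mathbb P(|\xi|>\Delta)\le\Delta$. Then
$$\Delta=\iota\qquad\text{or}\qquad\mathbb P(|\xi|\ge\Delta)\ge\Delta. \tag{11}$$

We also use a counting inequality. For $j<j'<j+N$, clients $j+1,\dots,j'$ are served only by $z_j$, $x_{j'}$, and the $j'-j-1$ links between them. Hence
$$\sum_{i=j+1}^{j'}(1-y_i)\ge1-z_j-x_{j'}. \tag{12}$$
Each term on the left is nonnegative and has mean $\iota$.

#### 1) The premium deviation forces concentration

**Lemma 3.** *There is $m\ge0$ such that $\mathbb P(|A-m|\ge v)\le128\Delta/v$ for all $v>0$.*

*Proof.* First suppose that $\Delta\le1/8$, and let $t_*=1-2\Delta$. A good $s$ has $\max(l,r)\ge1-\delta$. If also $|\xi|\le\Delta$, then $\min(l,r)>t_*$. By (10),
$$\mathbb P(\min(l,r)\le t_*)\le2\Delta. \tag{13}$$
Since $q_k\ge\min(l_k,r_{k-1})$, we have $\mathbb P(q_k>t_*)\ge1/2$. Together with $\mathbb E\eta(q_k)=\iota$, this gives $\eta(t_*)\le2\iota$. By (4),
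$$G(t_*)\le\eta(t_*)+\mathbb P(r\le t_*)\le4\Delta. \tag{14}$$
Apply Proposition 2 to the deviation $(t_*,t_*+v)$:
$$1\ge t_*(1-4\Delta)+v\,\mathbb P\big(B-v>\max(A,t_*)\big).$$
The last term is therefore at most $6\Delta$.

If $\Delta>1/8$, use the same deviation with $t_*=0$. In both cases,
$$\mathbb P\big(B-v>\max(A,t_*)\big)\le8\Delta/v,\qquad\mathbb P(A<t_*)\le4\Delta.$$
For $v\le2$, adding these bounds gives $\mathbb P(B-A>v)\le16\Delta/v$. For $v>2$, the event $B-A>v$ implies $B-v/2>\max(A,t_*)$, which gives the same bound. By exchangeability, it also holds for $A-B$.

Given $\tau$, the values $A$ and $B$ are independent. Moreover, $A$ is nondecreasing in $\tau$, and $B$ has the law of $A$ at label $1-\tau$. Let $m$ be a median of $A$ at $\tau=1/2$. For $\tau\ge1/2$ we have $\mathbb P(B\le m\mid\tau)\ge1/2$, so
$$\mathbb P(A-B>v)\ge\tfrac12\,\mathbb P(A>m+v,\ \tau\ge\tfrac12)\ge\tfrac14\,\mathbb P(A>m+v).$$
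Using $\tau\le1/2$ in the same way gives $\mathbb P(B-A>v)\ge\frac14\mathbb P(A<m-v)$. Add the two bounds and let $v$ increase to the desired value. ∎

#### 2) Concentration forces weak tilts

Let $S_n$ be the sum of $n$ independent tilts, and let $K_1=10^{17}$.

**Lemma 4.** *For all $\gamma\in(0,1]$ and $n\ge1$,*
$$\mathbb P(|S_n|\ge\gamma\Delta)\le K_1n\iota/\gamma^2 .$$
*In particular, $\Delta\le K_1\iota$.*

*Proof.* Let $T=10^6$ and $t_\pm=m\pm T\Delta$. Call an MNO *steady* if both of its functions $F^L,F^R$ are below $1/3$ at $t_-$ and above $2/3$ at $t_+$. Lemma 3 gives $\mathbb E[F(t_-)+1-F(t_+)]\le128/T$ for each of them. So an MNO is unsteady with probability at most $768/T$.

Take any $n$ with $n\iota\le10^{-3}$. Since $\iota\ge2/N$, we have $2n\le N$. Consider the event that

- MNOs $1$, $n$, $n+1$, and $2n$ are steady;
- $\xi_1+\dots+\xi_n\ge2T\Delta$;
- $\xi_{n+1}+\dots+\xi_{2n}\le-2T\Delta$.

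Its probability is at least $\mathbb P(S_n\ge2T\Delta)^2-0.004$.

On this event, some $j\in[1,n]$ has $z_j<1/3$. Otherwise Lemma 2 would give $q_1>t_-$ and $q_{n+1}\le t_+$, and (9) would give
$$\xi_1+\dots+\xi_n\le q_{n+1}-q_1<2T\Delta.$$
By reflection, some $j'\in[n+1,2n]$ has $x_{j'}<1/3$. Then (12) gives $\sum_{i=1}^{2n}(1-y_i)>1/3$, which has probability at most $6n\iota\le0.006$. Hence $\mathbb P(S_n\ge2T\Delta)\le1/10$, and
$$\mathbb P(|S_n|<2T\Delta)\ge4/5\qquad\text{whenever }n\iota\le10^{-3}. \tag{15}$$

Now let $n$ be arbitrary, and suppose that $p=\mathbb P(|S_n|\ge\gamma\Delta)>0$. Put $L=50T^2/\gamma^2$, and take $h=\lceil L/p\rceil$ independent blocks of $n$ tilts. By Chebyshev's inequality, except with probability at most $4/L$, at least $L/2$ block sums have absolute value at least $\gamma\Delta$. Given the absolute values of the block sums, their signs are independent and uniform.

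We use Erdős's form of the Littlewood–Offord inequality [20]. If $M$ numbers of absolute value at least $\rho$ are added with independent uniform signs, the sum lies in any given open interval of length $2\rho$ with probability at most $2^{-M}\binom{M}{\lfloor M/2\rfloor}\le M^{-1/2}$.

Condition on the signs of the smaller blocks, and cover $(-2T\Delta,2T\Delta)$ by at most $3T/\gamma$ open intervals of length $2\gamma\Delta$. This gives
$$\mathbb P(|S_{hn}|<2T\Delta)\le\frac4L+\frac{3T}{\gamma}\sqrt{\frac2L}<\frac45 .$$
By (15), $hn\iota>10^{-3}$. Since $h\le2L/p$, we obtain $p\le2000Ln\iota=K_1n\iota/\gamma^2$.

The last assertion follows from (11) by taking $n=\gamma=1$. ∎

We now use Lévy's inequality, $\mathbb P(\max_{j\le n}|S_j|\ge v)\le2\,\mathbb P(|S_n|\ge v)$, which holds for independent symmetric summands. Taking $\gamma=1/(200K_1)$ in Lemma 4 gives a constant $K_2$ with
$$\mathbb P\Big(\max_{j\le n}|S_j|\ge\delta/2\Big)\le K_2\,n\iota\qquad\text{for all }n. \tag{16}$$

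#### 3) Weak tilts make undercutting effective

Let $H(t)=\mathbb P(r\ge t)=\mathbb P(l\ge t)$, and let $K_3=8K_2+32$.

**Lemma 5.** *If $H(t)>0$, then $G(t-\delta)\le K_3\,(\iota/H(t))^{3/4}$.*

*Proof.* Write $\omega=(\iota/H(t))^{3/4}$. We may assume that $t\ge\delta$ and $\omega<1/K_3$. Let $n=\lceil\omega/\iota\rceil$. Since $\omega\ge\iota$,
$$n\iota\le2\omega,\qquad2n\le N,\qquad(1-H(t))^n\le\exp(-\omega^{-1/3})\le6\omega .$$

Let $\mathcal E$ be the event that one of MNOs $k-1,\dots,k-n$ has $r\ge t$, and that $|\xi_{k-1}+\dots+\xi_{k-j}|<\delta/2$ for all $j\le n$. Let $\mathcal E'$ be its reflection about client $k$, which involves MNOs $k,\dots,k+n-1$. By (16), each event fails with probability at most $(2K_2+6)\omega$.

We first bound $\eta(t-\delta/2)$. Suppose that $\mathcal E$ and $\mathcal E'$ hold and that $q_k\le t-\delta/2$. If MNOs $k-1,\dots,k-n$ all sold to the right, repeated use of (9) would give $r_j\le q_{j+1}<t$ for each of them, contrary to $\mathcal E$. So one of them has $z_j=0$. Likewise, one of MNOs $k,\dots,k+n-1$ has $x_{j'}=0$.

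By (12), the sum of $1-y_i$ over $|i-k|<n$ is then at least $1$. This has probability at most $2n\iota\le4\omega$. Therefore
$$\mathbb P(q_k\le t-\delta/2)\le(4K_2+16)\omega\le\tfrac12,$$
and hence $\eta(t-\delta/2)\le2\iota$.

On $\mathcal E$, the walk in (4) started at $t-\delta$ stays below $t-\delta/2$ and stops after at most $n$ points. So $F_k^L(t-\delta)\le2n\iota\le4\omega$ on $\mathcal E$. Taking expectations gives $G(t-\delta)\le(2K_2+10)\omega$. ∎

#### 4) Good strategies are rarely idle

From now on we may assume that $\iota$ is below a sufficiently small absolute constant. In particular, $\Delta\le1/8$. Let $I(s)$ be the expected idle capacity of an MNO that posts $s$.

**Lemma 6.** *Every good $s$ has $I(s)=O(\sqrt\iota)$.*

*Proof.* If $m>\sqrt\iota$, post $m-\sqrt\iota$ on both sides. By Lemmas 3 and 4, this sells at least $1-O(\sqrt\iota)$ in expectation. Since $\pi=1$, we get $m\le1+O(\sqrt\iota)$.

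Let $\bar t=\max(m,1)+\sqrt\iota=1+O(\sqrt\iota)$. A markup $t>\bar t$ on either side brings in at most
$$t\,\mathbb P(A\ge t)\le\frac{128\Delta\,t}{t-m}\le\frac{128K_1\iota\,\bar t}{\sqrt\iota}=O(\sqrt\iota).$$
Thus a good $s$ satisfies $1-\delta\le V(s)\le\bar t\,(1-I(s))+O(\sqrt\iota)$. ∎

#### 5) The undercutting deviation

Since $\mu$ has a density, for $\mu$-almost every $s=(l,r)$ the events $A=l$, $B=r$, and $B-A=r-l$ have probability zero. For such $s$, define
$$D(s)=\mathbb P(A\le l-\delta,\ B\le r-\delta).$$
Proposition 2 gives
$$D(s)\le\min\{I(s),\ G(l-\delta)G(r-\delta)\}. \tag{17}$$

Let $s$ be good, with $\min(l,r)>t_*\ge3/4$, and lower both markups by $\delta$. Units that were sold are still sold on the same side. An additional expected amount of at least $I(s)-D(s)$ is sold, at a markup of at least $1/2$. Hence
$$1\ge V(s)-\delta+\tfrac12\big(I(s)-D(s)\big),$$
and so $I(s)\le D(s)+4\delta$.

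If $\min(l,r)\le t_*$, then $I(s)\le G(t_*)\le4\Delta$ by (14). These strategies have mass at most $2\Delta$ by (13). Including the strategies that are not good, we obtain
$$\iota=\mathbb EI(s)\le\frac{\iota}{10}+8\Delta^2+\frac{\iota}{25}+\mathbb E[D(s);\ s\text{ good}]. \tag{18}$$

Both $H(l)$ and $H(r)$ are uniform on $(0,1)$. The strategies for which either is at most $\iota^{2/3}$ have mass at most $2\iota^{2/3}$. By (17) and Lemma 6, they contribute $O(\iota^{7/6})$ to the last term of (18).

For the other strategies, use (17), Lemma 5, and $ab\le(a^2+b^2)/2$. Their contribution is at most
$$K_3^2\int_{\iota^{2/3}}^1(\iota/v)^{3/2}\,dv\le2K_3^2\,\iota^{7/6}.$$
Since $\Delta\le K_1\iota$, (18) now gives $0.86\,\iota\le O(\iota^{7/6})$. As $\iota\ge\sigma>0$, this bounds $\iota$ below by an absolute constant. ∎

### E. Proofs of Theorem 2 and Corollary 1

*1) Idle capacity implies profit.* We claim that every symmetric $\mu$ satisfies
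$$\pi(\mu)\ge\tfrac12\,t\,d(t)\,\big(\iota(\mu)-\eta(t)\big)\qquad\text{for all }t\ge0. \tag{19}$$
By Lemma 1, we may assume that markups are finite. If $q_k>t$, then Lemma 2 and its reflection give
$$\big(1-F_k^L(t)\big)+\big(1-F^R_{k-1}(t)\big)\ge2d(t)-y_k\ge d(t).$$
Taking expectations,
$$2(1-G(t))\ge d(t)\,\mathbb P(q_k>t)\ge d(t)\,(\iota-\eta(t)).$$
Posting $(t,t)$ earns at least $t(1-G(t))$, which proves (19).

Let $t_c=U'(1-3c/4)-e$, so that $\eta(t_c)=3c/4$. Since $e=U'(1-\sigma)\le U'(1-c/2)$, we have $t_c\ge g$. If $\iota\ge c$, then (19) gives
$$\pi\ge\tfrac12\,g\,(1-3c/4)\,(c/4)\ge cg/10 .$$
By Jensen's inequality, the expected welfare loss per client is then at least
$$u(1-\sigma)-u(1-c)\ge\int_{1-c}^{1-3c/4}(U'(y)-e)\,dy\ge cg/4 .$$

*2) Part 2.* A symmetric equilibrium has $R=\pi$. If $\pi>0$, Theorem 1 gives $\iota\ge c$, and step 1 gives the stated bounds. If $\pi=0$, then (19) gives $\iota\le\eta(t)$ for all small $t>0$. Hence $\iota=\sigma$, and the equilibrium is competitive.

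*3) Part 3.* Fix $\varepsilon,\beta\in(0,1)$, and let $\Lambda=-\ln(1-\beta)$. Let $\Gamma$ have density $1/(\Lambda\gamma)$ on $[1-\beta,1]$. We smooth the game by letting an MNO that chooses $s$ post $\Gamma s$, with an independent copy of $\Gamma$ for each MNO.

The function $\gamma\mapsto w(\gamma s)$ is convex, and $-V(\gamma s)/\gamma$ is a subgradient. Integrating and using (7),
$$\mathbb EV(\Gamma s)=\frac{w((1-\beta)s)-w(s)}{\Lambda}\ge(1-\beta)V(s). \tag{20}$$

Let $\mathcal M$ be the compact convex set of probability measures on $[0,\infty]^2$ that are invariant under exchanging coordinates. For $\nu\in\mathcal M$, let $\mu$ be the effective strategy obtained by applying the discount $\Gamma$ and then the outages. Against $\mu$, the payoff in (20) is jointly continuous in $(s,\nu)$. It is also invariant under exchanging the coordinates of $s$.

Map $\nu$ to the set of measures in $\mathcal M$ supported on the maximizers of this payoff. This correspondence has nonempty convex values and a closed graph. By Glicksberg's theorem [21], such a correspondence on a compact convex subset of a locally convex space has a fixed point. At the fixed point, (20) gives
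$$R(\mu)\ge(1-\varepsilon)(1-\beta)\,\pi(\mu).$$
Let $\beta\to0$ along a convergent subsequence. By Lemma 1 and (3), the limit is a symmetric equilibrium with outage probability $\varepsilon$.

Now take any such equilibrium. An MNO is the only supplier of its left client whenever the neighboring link fails, so $\pi\ge\varepsilon\max_t td(t)>0$. If $\varepsilon<\sigma^2/1000$, then
$$R=(1-\varepsilon)\pi>(1-\iota^2/1000)\,\pi .$$
Theorem 1 gives $\iota\ge c$, and step 1 gives $\pi\ge cg/10$.

*4) Part 1.* Take the equilibria of part 3, and let $\varepsilon\to0$ along a convergent subsequence. By Lemma 1, the limit is symmetric and satisfies $R=\pi$ and $\iota\ge c$. By (3), it is an equilibrium without outages.

*5) Corollary 1.* For this utility, Bernoulli's inequality gives
$$t\,d(t)\le t\,(1+t/e)^{-1/\alpha}\le\alpha e .$$
The markups paid for client $k$'s traffic total at most $q_kd(q_k)$, so the joint profit never exceeds $N\alpha e$. On the other hand,
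$$g\ge e\left[\Big(\frac{1-c/2}{1-3c/4}\Big)^{\alpha}-1\right]\ge\frac{\alpha ec}{4}.$$
By Theorem 2, each MNO earns at least $\alpha ec^2/40$. ∎

### F. Deviations to Prices Below Cost

Let the rivals use a symmetric $\mu$, at first with finite markups. Let MNO $k$ post $(l,r)$ with $l<0$. Its profit is nonpositive unless $0<r<\infty$, and in that case it is at most $rz_k$.

The proof of Lemma 2, part 2, uses only clients with positive effective markups, so its reflection still applies. If $z_k>0$, then $q_{k+1}\ge r$, and hence $z_k\le1-F_k^R(t)$ for all $0\le t<r$. The expected profit is therefore at most $r\,\mathbb P(B\ge r)$. This is at most $\pi(\mu)$, as one sees by posting $(t,t)$ with $t\uparrow r$. The case $r<0$ is symmetric.

Inequality (7) also holds for negative markups. It gives
$$w((1-\beta)s)-w(s)\le\beta\pi(\mu)/(1-\beta),$$
which extends to every symmetric $\mu$ by continuity. Applying the left side of (7) and letting $\beta\to0$ yields $V(s)\le\pi(\mu)$. The equilibria of Theorem 2 thus remain equilibria when prices below cost are allowed. ∎
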